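# Lower Bounds for Generating the Vertices of Nearly Simple Unbounded Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** If no vertex of a polyhedron in $\mathbb R^n$ has more than $n+\delta$ tight inequalities, then pivoting generates the vertices while visiting $O(n^\delta)$ bases per vertex. We show that the exponent is asymptotically optimal for unbounded polyhedra, among algorithms that read their input through signs of subdeterminants. Such algorithms need $n^{\delta-O(\sqrt\delta)}$ queries per vertex. For unrestricted algorithms, we show that deciding whether a list of vertices can be extended is W[1]-hard in $\delta$. It is W[P]-complete in the length of the list, even for 0/1-polyhedra.

## 1. Introduction

**1.1. Vertex enumeration.** Consider a nonempty pointed polyhedron

$$P=\{x\in\mathbb R^n : Dx\le b\}, \tag{1.1}$$

given by a rational system of bit size $L$, and let $\mathcal V(P)$ be its vertex set. We study two problems.

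- $\mathrm{Gen}(P)$: List the elements of $\mathcal V(P)$.
- $\mathrm{New}(P,\mathcal X)$: Given $\mathcal X\subseteq\mathcal V(P)$, decide whether $P$ has a vertex outside $\mathcal X$.

A time bound for the first problem gives one for the second: run the algorithm for as long as it could take if $\mathcal X$ were complete. Khachiyan et al. [12] proved that $\mathrm{New}(P,\mathcal X)$ is NP-hard, and this was extended to polyhedra with 0/1-vertices in [5].

Call a vertex *degenerate* if more than $n$ inequalities of (1.1) are tight at it. The *degeneracy* of (1.1) is the least $\delta$ such that no vertex has more than $n+\delta$ tight inequalities. For $\delta=0$, reverse search [3] solves $\mathrm{Gen}(P)$ with polynomial delay. Boros, Elbassioni, Gurvich and Makino [4, Section 2.1.2] note that this extends to every constant $\delta$, because a vertex has only $O(n^\delta)$ bases.

We ask how far their bound can be improved. The hardness proofs in [4, 5, 12] do not settle this, since their numbers of equations and of listed vertices both grow with the input. For instance, they leave room for an algorithm with delay $2^\delta\operatorname{poly}(L)$.

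**1.2. Bounded degeneracy.** Our examples for this question have the form

$$P(A,c)=\{x\in\mathbb R^n : Ax=0,\ cx=1,\ x\ge0\}, \tag{1.2}$$

with $\delta$ equations in all. Eliminating the equations leaves $n$ inequalities in at least $n-\delta$ variables, so the degeneracy is at most $\delta$.

A *sign query* asks for the sign of the determinant of a square submatrix of

$$\begin{pmatrix}A&0\\ c&1\end{pmatrix}.$$

A *sign algorithm* reads its input only through such queries, and reports each vertex by its support. All other computation is free. Signs of tableau entries and outcomes of ratio tests are determined by sign queries. The model therefore contains the traversal of all feasible bases, and reverse search with a lexicographic objective. For fixed $\delta$ there are $O(n^\delta)$ possible queries.

**Theorem 1.1.** *Let $r\ge5$, $k\ge1$ and $q\ge2$ be integers, and put $\delta=rk+1$ and $n=rkq+1$. There is a nonempty polyhedron (1.2) with $\delta$ equations, $n$ variables, bit size $\operatorname{poly}(n)$ and at most $n^{r+1}$ vertices, on which every sign algorithm for $\mathrm{Gen}$ makes at least*

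$$\bigl(q^{r-4}/r^4\bigr)^k$$

*queries. A randomized sign algorithm with error probability at most $1/3$ makes at least a third as many in expectation.*

For fixed $r$ and $k$, the bound is $\Omega(n^{(1-4/r)(\delta-1)})$. The exponent in the number of vertices depends only on $r$.

**Corollary 1.2.**

(i) *For fixed $\delta=r^2+1$ with $r\ge5$, every sign algorithm needs $\Omega(n^{\delta-5\sqrt\delta-2})$ queries per vertex in the worst case.*

(ii) *There are no constants $\varepsilon>0$, $C$ and function $f$ such that $f(\delta)\,n^{(1-\varepsilon)\delta}(L+|\mathcal V(P)|)^C$ sign queries always suffice.*

Indeed, for (i) take $k=r$. For (ii) fix $r>\max(8/\varepsilon,4)$, then fix a large $k$, and let $q$ grow.

For unrestricted algorithms we obtain conditional bounds. We refer to [9] for the classes $\mathrm{FPT}\subseteq\mathrm W[1]\subseteq\mathrm W[\mathrm P]$. From now on, $f$ denotes a computable function.

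**Theorem 1.3.**

(i) *For polyhedra (1.2), problem $\mathrm{New}(P,\mathcal X)$ is W[1]-hard in the number $\delta$ of equations. This holds even if $|\mathcal X|\le n^3$ and all coefficients are integers of absolute value $\operatorname{poly}(n)$. Hence $\mathrm{Gen}(P)$ cannot be solved in time $f(\delta)\operatorname{poly}(L,|\mathcal V(P)|)$, unless $\mathrm{FPT}=\mathrm W[1]$.*

(ii) *If $\mathrm{Gen}(P)$ can be solved in time $f(\delta)(L+|\mathcal V(P)|)^{o(\delta)}$, then for every $\varepsilon>0$, Subset Sum with $p$ numbers can be solved in time $2^{\varepsilon p}$ times a polynomial in the input length.*

The supports of the vertices of (1.2) are the minimal infeasible subsystems of $A^Ty\ge c^T$ [11]. Thus both theorems also apply to listing the minimal infeasible subsystems of $n$ inequalities in $\delta-1$ variables.

**1.3. Few degenerate vertices.** A polyhedron may also be nearly simple because its number $\kappa$ of degenerate vertices is small. This parameter is hard as well, and so is the total number of vertices.

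**Theorem 1.4.** *Problem $\mathrm{New}(P,\mathcal X)$ is W[P]-complete in the parameter $|\mathcal X|$, even for polyhedra with 0/1-vertices. Hence, unless $\mathrm{FPT}=\mathrm W[\mathrm P]$, problem $\mathrm{Gen}(P)$ can be solved neither in time $f(|\mathcal V(P)|)\operatorname{poly}(L)$ nor in time $f(\kappa)\operatorname{poly}(L,|\mathcal V(P)|)$.*

Unboundedness is essential here. A polytope with $k$ vertices has dimension less than $k$ and at most $2^k$ facets. Both conditions can be tested by linear programming, after which exhaustive search takes time $f(k)\operatorname{poly}(L)$.

The hardness disappears when both measures of degeneracy are small.

**Proposition 1.5.** *Problem $\mathrm{Gen}(P)$ can be solved in time $(\delta+1)^\kappa\operatorname{poly}(L,|\mathcal V(P)|)$, where $\delta$ is the degeneracy of (1.1).*

**1.4. Related work.** Avis, Bremner and Seidel [2] constructed hard polytopes for the main families of convex hull algorithms. Lower bounds for sign queries were obtained by Erickson and Seidel [8] and Erickson [7]. For $n$ points in $\mathbb R^d$, they show that $\Omega(n^d)$ queries are needed to test general position, and $\Omega(n^{\lceil d/2\rceil-1})$ to count the facets of the hull. Those bounds do not restrict the size of the output. We use their adversary principle, which is to find many determinants whose signs can be changed one at a time. Our task is to arrange this in a polyhedron with few vertices, so that each change creates a vertex.

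Hiding a hard vertex behind a short list of easy ones is the scheme of [4, 12]. Hardness in the dimension is known for maximum feasible subsystems [10] and for norm maximization [13]. As in [13], Section 3 encodes choices by points on planar convex curves. The simulation of Boolean gates by inequalities in Section 4 is classical [14], and the membership part of Theorem 1.4 follows an idea of [1].

None of our lower bounds applies to polytopes.

## 2. A lower bound for sign algorithms

**2.1. Elementary vectors.** A nonzero vector $z\in\ker A$ is *elementary* if its support is minimal among such vectors. Equivalently, every vector of $\ker A$ supported within $\operatorname{supp}z$ is a multiple of $z$. We use two standard facts.

**Fact 1.** *The vertices of $P(A,c)$ are the points $z/(cz)$, where $z\ge0$ is elementary and $cz>0$.*

**Fact 2.** *Suppose that the columns of $A$ in a set $J$ vanish outside $\rho$ rows. An elementary vector has at most $\rho+1$ nonzero entries in $J$. It has at most $\rho$ if its support is not contained in $J$.*

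The second fact holds because every proper subset of the support indexes linearly independent columns.

**2.2. The adversary.** We keep $A$ fixed and perturb only the last equation.

**Lemma 2.1.** *Let $A$ and $c_0$ be integral. Let $Z$ consist of the nonnegative elementary vectors $z$ with $c_0z=0$, one from each ray. Suppose that every elementary vector in the linear span $U$ of $Z$ is a multiple of a member of $Z$. Then there are vectors $c$ and $c^z$, $z\in Z$, of bit size polynomial in that of $(A,c_0)$, such that:*

(i) *$P(A,c)$ and $P(A,c_0)$ have the same vertex supports;*

(ii) *$P(A,c^z)$ has these vertex supports and exactly one more, namely $\operatorname{supp}z$;*

(iii) *each sign query distinguishes $c$ from at most one $c^z$.*

*Proof.* A subdeterminant can depend on $c$ only if it uses the last row and omits the last column. Expansion along the last row writes it as $cy$, for an integral vector $y$ determined by $A$. We call $y$ a *cofactor vector*.

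If $y\ne0$, then $y$ is elementary for a row submatrix of $A$. If in addition $Ay=0$, then $y$ is elementary for $A$. Conversely, every elementary vector of $A$ is a multiple of a cofactor vector.

Let $c_1,\dots,c_p$ be an integral basis of $U^\perp$ of polynomial bit size. Let $H\ge1$ be an integer of polynomial bit size that bounds $\|y\|_1$ and $|c_0y|,\dots,|c_py|$ for all cofactor vectors $y$. Put $\eta=1/(2H)$ and $\bar c=\sum_{l=0}^p\eta^lc_l$. For $z\in Z$ with support $S$, define

$$c=\bar c-\eta^{p+1}\mathbf 1,\qquad c^z=\bar c-\eta^{p+1}\mathbf 1_{[n]\setminus S}+\eta^{p+2}\mathbf 1_S .$$

The product of any of these vectors with a cofactor vector is a polynomial in $\eta$ with integer coefficients bounded by $H$. Its sign is therefore the sign of the first nonzero coefficient.

In particular, an elementary vector with $c_0y\ne0$ keeps its sign under $c$ and under every $c^z$. On $Z$ we have $\bar c=0$, so $cz'<0$ for all $z'\in Z$. We also have $c^zz>0$. For $z'\in Z\setminus\{z\}$ we have $c^zz'<0$, because $\operatorname{supp}z'\not\subseteq S$. Fact 1 now gives (i) and (ii).

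Consider a query with cofactor vector $y\ne0$. If $y\notin U$, then some $c_ly$ is nonzero, so the answer is the same for $c$ and all $c^z$. If $y\in U$, then $Ay=0$, so $y$ is elementary and is a multiple of some $z\in Z$. Only this $c^z$ changes the answer. This proves (iii). □

**2.3. The construction.** For $j\in[r]$ and $a\in[q]$, let $\varphi(j,a)=(a,ja,a^2)$. For a word $\alpha\in[q]^r$, let

$$\sigma(\alpha)=\sum_{j=1}^r\varphi(j,\alpha_j).$$

This function takes at most $rq\cdot r^2q\cdot rq^2=r^4q^4$ values. As in Behrend's construction [6], we pass to a most frequent value $\sigma^*$. The set $\mathcal C=\sigma^{-1}(\sigma^*)$ satisfies

$$|\mathcal C|\ge q^{r-4}/r^4. \tag{2.1}$$

The word $(1,\dots,1)$ shares its value with no other word, so we may assume that it is not in $\mathcal C$.

Let $B=r^2q^2$ and $\beta=(1,B,B^2)$. Define the integers

$$w_{1a}=\beta\cdot\varphi(1,a)-\beta\cdot\sigma^*+1,\qquad w_{ja}=\beta\cdot\varphi(j,a)\quad(j>1),$$

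and write $w(\alpha)=\sum_jw_{j\alpha_j}=1+\beta\cdot(\sigma(\alpha)-\sigma^*)$. The coordinates of $\sigma(\alpha)-\sigma^*$ are less than $B$ in absolute value. Hence

$$w(\alpha)=1\iff\alpha\in\mathcal C. \tag{2.2}$$

The variables are $\mu$ and $x_{ija}$, for $i\in[k]$, $j\in[r]$, $a\in[q]$. Those with a common $i$ form a *block*, and those with common $i$ and $j$ form a *layer*. The system $Ax=0$ has the following $r$ equations for each block $i$:

$$\sum_ax_{i1a}=\dots=\sum_ax_{ira},\qquad \sum_{j,a}w_{ja}x_{ija}=\mu. \tag{2.3}$$

Let $\nu_i=\sum_ax_{i1a}$, and define

$$c_0x=\nu_1+\dots+\nu_k-k\mu .$$

For $t=(\alpha^1,\dots,\alpha^k)\in\mathcal C^k$, let $z_t$ be the 0/1-vector whose ones are $\mu$ and the variables $x_{ij\alpha^i_j}$. By (2.2) it solves (2.3). A solution supported within its support is determined by $\mu$, so $z_t$ is elementary.

**Lemma 2.2.** *Let $z$ be an elementary vector of (2.3).*

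(i) *If $\mu=1$, then $c_0z\le0$, with equality exactly when $z=z_t$ for some $t\in\mathcal C^k$.*

(ii) *If $\mu=0$, then $z$ has at most $r+1$ nonzero entries, all in one block. If moreover $z\ge0$, then $c_0z>0$.*

*Proof.* (i) By Fact 2, each block has at most $r$ nonzero entries. If $\nu_i\ne0$, then each of the $r$ layers of block $i$ has a nonzero entry, and so has exactly one. These entries equal $\nu_i$, and they select a word $\alpha$ with $\nu_iw(\alpha)=1$.

Since $w(\alpha)$ is an integer, $\nu_i\le1$. By (2.2), equality holds exactly when $\alpha\in\mathcal C$. Summing over the blocks proves (i).

(ii) For $\mu=0$ the system splits into blocks, so $z$ lies in one of them and Fact 2 applies. If $z\ge0$, then the common layer sum of that block is positive. □

Thus the set $Z$ of Lemma 2.1 is $\{z_t:t\in\mathcal C^k\}$. It remains to check the hypothesis on its span.

**Lemma 2.3.** *Every elementary vector $z$ in the span of $Z$ is a multiple of some $z_t$.*

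*Proof.* All members of $Z$ satisfy the linear equations

$$\nu_i=\mu,\qquad\sum_{j,a}\varphi(j,a)\,x_{ija}=\mu\sigma^*\qquad(i\in[k]), \tag{2.4}$$

and hence so does $z$. If $\mu\ne0$, then $c_0z=0$ and Lemma 2.2(i) applies.

Suppose that $\mu=0$. Then $z$ lies in one block, whose index we omit, and all its layer sums vanish. Let its support have $s$ elements and meet $p$ layers. The vectors within this support that have zero layer sums form a space of dimension $s-p$. The one remaining equation in (2.3) must cut this space down to a line, so $s-p\le2$. Every layer met by the support contains at least two of its elements. This leaves two cases.

*Case 1: $p=1$ and $s\le3$.* By (2.4), the entries in the layer satisfy

$$\sum_ax_{ja}=\sum_aa\,x_{ja}=\sum_aa^2x_{ja}=0.$$

A Vandermonde matrix is nonsingular, so $z=0$, a contradiction.

*Case 2: $p=2$, with two entries in each of the layers $j\ne j'$.* The two entries of a layer are opposite, so $m_j=\sum_aa\,x_{ja}$ and $m_{j'}=\sum_aa\,x_{j'a}$ are nonzero. But (2.4) gives $m_j+m_{j'}=0$ and $jm_j+j'm_{j'}=0$, again a contradiction. □

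*Proof of Theorem 1.1.* Take $P=P(A,c)$, with $c$ given by Lemma 2.1. It has $rk+1$ equations, $rkq+1$ variables and bit size $\operatorname{poly}(n)$. By Lemma 2.2, it has at most $k(rq)^{r+1}\le n^{r+1}$ vertices.

To see that $P$ is nonempty, note that $\sigma(1,\dots,1)\le\sigma^*$ and that these vectors differ. Hence $w(1,\dots,1)\le0$. A nonnegative combination of this word and a word of $\mathcal C$ gives a solution of (2.3) with $\mu=0$ and $c_0x>0$. So $P(A,c_0)$ has a vertex, and then so does $P$.

The correct outputs for $c$ and $c^z$ differ. On input $c$, a deterministic algorithm must therefore ask, for each $z\in Z$, a query that distinguishes them. By Lemma 2.1(iii), it asks at least $|Z|=|\mathcal C|^k$ queries, and (2.1) gives the bound.

For a randomized algorithm, use the same random bits on $c$ and $c^z$. The output that is correct for $c$ has probability at least $2/3$ in the first run and at most $1/3$ in the second. So the first run asks a distinguishing query with probability at least $1/3$. Summing over $z\in Z$ completes the proof. □

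**Remark 2.4.** The proof still applies if the algorithm is given $A$ and the supports of all vertices of $P$, and only has to confirm that none is missing. The restriction to signs is essential for this example, since an algorithm that reads $c$ can treat the blocks separately.

## 3. Generating vertices is W[1]-hard in the number of equations

We now couple the blocks, by a reduction from the following problem.

> **Problem Zero Sum**
>
> **Input:** Vectors $w_{ia}\in\mathbb Z^e$, for $i\in[k]$ and $a\in[q]$, with entries of absolute value at most $\omega$. We assume $q\ge2$ and $\omega\ge1$.
>
> **Question:** Are there $t_1,\dots,t_k\in[q]$ with $\sum_iw_{it_i}=0$?

Put $M=3q^2$ and $W=2\omega q^2$. The variables are $\mu$ and $y_{ia},u_{ia},v_{ia}$, for $i\in[k]$ and $a\in[q]$. For each $i$, the system $Ax=0$ contains

$$\sum_ay_{ia}=\mu, \tag{3.1}$$

$$M\sum_a(v_{ia}-u_{ia})=\sum_a2a\,y_{ia}, \tag{3.2}$$

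$$M\sum_aa\,(v_{ia}-u_{ia})=\sum_aa^2(u_{ia}+y_{ia}). \tag{3.3}$$

It also contains the $e$ equations

$$\sum_{i,a}w_{ia}y_{ia}=0. \tag{3.4}$$

Let $\Delta_i=\mu-\sum_au_{ia}$, and define $cx=\mu-W\sum_i\Delta_i$. The polyhedron $P=P(A,c)$ has $\delta=3k+e+1$ equations and $n=3kq+1$ variables. Let $\mathcal X$ be the set of its vertices with $\mu=0$.

**Lemma 3.1.** *We have $1\le|\mathcal X|\le n^3$, and $\mathcal X$ can be listed in polynomial time. Moreover, $\mathcal X\ne\mathcal V(P)$ if and only if the Zero Sum instance has a solution.*

*Proof.* A nonnegative solution with $\mu=0$ has $y=0$, and the remaining equations split according to $i$. By Facts 1 and 2, a member of $\mathcal X$ has at most three nonzero entries. This bounds $|\mathcal X|$, and we can list $\mathcal X$ by trying all supports. The solution of $Ax=0$ with nonzero entries $u_{11}=M$, $v_{11}=M-1$, $v_{12}=1$ has $cx>0$, so $\mathcal X\ne\emptyset$.

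Suppose that $t_1,\dots,t_k$ solve the instance. Set

$$\mu=y_{it_i}=u_{it_i}=1,\qquad v_{it_i}=1+2t_i/M,$$

and set all other variables to zero. This point lies in $P$. Within its support, (3.1)–(3.3) determine every variable from $\mu$. It is therefore a vertex outside $\mathcal X$.

Conversely, a vertex outside $\mathcal X$ gives an elementary vector $z\ge0$ with $\mu=1$ and

$$\sum_i\Delta_i<1/W<1/2. \tag{3.5}$$

Fix $i$. By Fact 2, at most two of the variables $u_{ia},v_{ia}$ are positive. By (3.1) and (3.2), one of these is some $v_{it}$. If no $u_{is}$ is positive, then $\Delta_i=1$. Otherwise exactly one is, and subtracting (3.3) from $t$ times (3.2) yields

$$\bigl(M(s-t)+s^2\bigr)u_{is}=\sum_a\bigl(t^2-(a-t)^2\bigr)y_{ia}.$$

The right-hand side is at most $q^2$ in absolute value. If $s\ne t$, the coefficient on the left is at least $2q^2$ in absolute value, so $\Delta_i\ge1/2$. If $s=t$, then

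$$\Delta_i=\frac1{t^2}\sum_a(a-t)^2y_{ia}\ \ge\ \frac{1-y_{it}}{q^2}. \tag{3.6}$$

In all cases $\Delta_i\ge0$. So (3.5) forces the last case for every $i$, with some $t=t_i$. By (3.1) and (3.4)–(3.6),

$$\Bigl\|\sum_iw_{it_i}\Bigr\|_\infty=\Bigl\|\sum_{i,a}y_{ia}(w_{it_i}-w_{ia})\Bigr\|_\infty\le2\omega\sum_i(1-y_{it_i})\le W\sum_i\Delta_i<1 .$$

The vector on the left is integral, and hence is zero. □

*Proof of Theorem 1.3.* (i) Deciding whether a graph on $[p]$ has a clique of size $h$ is W[1]-hard in $h$ [9]. We may assume that $h\ge2$ and that the graph has an edge. We use the usual encoding of this problem as a sum. Take a unit vector $\mathbf e_{ij}$ for each ordered pair of distinct $i,j\in[h]$, and form the following lists:

- for each $i$, the vectors $a\sum_{j\ne i}\mathbf e_{ij}$, where $a\in[p]$;
- for each $i<j$, the vectors $-a\,\mathbf e_{ij}-a'\mathbf e_{ji}$, where $(a,a')$ is an ordered pair of adjacent vertices.

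Repeat entries so that every list has length $q=p^2$. A selection sums to zero exactly when the selected pairs agree with the selected vertices, that is, when it describes a clique. We have $\delta=O(h^2)$ and $\omega\le p$, so Lemma 3.1 proves (i).

(ii) Split the $p$ numbers into $k$ groups of size at most $\lceil p/k\rceil$. List the subset sums of each group, and subtract the target from the entries of the first list. This gives Zero Sum with $e=1$ and $q=2^{\lceil p/k\rceil}$, so $\delta=3k+2$.

Let $\ell$ be the input length. The construction time and $L+|\mathcal X|$ are at most $(kq\ell)^C$, for an absolute constant $C$. The assumed algorithm thus solves the instance in time $f(\delta)(kq\ell)^{o(k)}$. It remains to fix a sufficiently large $k$. □

## 4. Generating a few vertices is hard

Consider a Boolean circuit of NAND gates, with nodes $1,\dots,s$ in topological order and output $s$. Let its inputs be divided into $k$ groups $I_1,\dots,I_k$ of size $d\ge1$. For an input $\alpha$, let $\hat\alpha\in\{0,1\}^s$ be the vector of values at all nodes.

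We define a polyhedron $P$ in the variables $u\in\mathbb R^s$ and $t\in\mathbb R^k$, writing $\mu$ for $1-\sum_it_i$. The *circuit inequalities* are

$$u_g\ge0,\qquad\mu-u_g\ge0\quad(g\in[s]),\qquad u_s-\mu\ge0, \tag{4.1}$$

and, for each gate $g$ with predecessors $h,h'$,

$$u_g+u_h-\mu\ge0,\qquad u_g+u_{h'}-\mu\ge0,\qquad2\mu-u_g-u_h-u_{h'}\ge0. \tag{4.2}$$

Put $W=3\cdot2^s$. For each $i\in[k]$ and $a\in\{0,1\}^{I_i}$, we add the inequality

$$t_i+W\ell_{ia}\ge0,\qquad\text{where}\quad\ell_{ia}=\sum_{g\in I_i:\,a_g=0}u_g+\sum_{g\in I_i:\,a_g=1}(\mu-u_g). \tag{4.3}$$

**Lemma 4.1.** *The vertices of $P$ are the $k$ points $(0,\mathbf e_i)$ and the points $(\hat\alpha,0)$, where $\alpha$ is an accepted input.*

*Proof.* The point $(0,\mathbf e_i)$ is feasible. All inequalities are tight at it, except those of (4.3) with index $i$. The tight ones force $u=0$, $\mu=0$ and $t_j=0$ for $j\ne i$, so the point is a vertex.

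If $\alpha$ is accepted, then $(\hat\alpha,0)$ is feasible. Its tight inequalities in (4.1) force $u=\mu\hat\alpha$, and those in (4.3) then force $t=0$. So this point is a vertex too.

Now let $x=(u,t)$ be a vertex different from all $(0,\mathbf e_i)$. For each $i$, some inequality (4.3) with index $i$ is tight at $x$. Otherwise every inequality tight at $x$ would also be tight at $(0,\mathbf e_i)$. Choose one for each $i$, and let $\alpha$ be the concatenation of the corresponding words $\alpha^i$. With $\ell=\sum_i\ell_{i\alpha^i}\ge0$, we obtain

$$\mu=1+W\ell. \tag{4.4}$$

Let $\epsilon_g=|u_g-\mu\hat\alpha_g|$. The sum of $\epsilon_g$ over the inputs is $\ell$. For a gate, (4.1) and (4.2) give $\epsilon_g\le\epsilon_h+\epsilon_{h'}$. Hence $\epsilon_g\le2^s\ell$ for all $g$.

Take a circuit inequality, and let the integer $\lambda$ be the value of its left-hand side at $(\hat\alpha,0)$. Its value at $x$ differs from $\mu\lambda$ by at most $3\cdot2^s\ell$, which is less than $\mu$ by (4.4). Since $x$ is feasible, $\lambda\ge0$. In particular, $\alpha$ is accepted. If the inequality is tight at $x$, then $\lambda=0$.

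For $a\ne\alpha^i$, the left-hand side of (4.3) at $x$ is

$$W(\ell_{ia}-\ell_{i\alpha^i})=W\sum_{g\in I_i:\,a_g\ne\alpha_g}(\mu-2\epsilon_g)>0 .$$

Thus every inequality tight at $x$ is tight at $(\hat\alpha,0)$. Since $x$ is a vertex, the two points coincide. □

*Proof of Theorem 1.4.* Deciding whether a circuit with $p$ inputs accepts an input with exactly $k$ ones is W[P]-complete in $k$ [9]. Precede the circuit by a decoder that reads $k$ indices of $d=\lceil\log_2p\rceil$ bits each. The decoder rejects invalid or repeated indices, and sets exactly the indexed inputs to one. Then (4.3) has at most $2kp$ inequalities, so $P$ is constructed in polynomial time. Lemma 4.1, with $\mathcal X=\{(0,\mathbf e_i):i\in[k]\}$, proves hardness.

For membership, guess for each $v\in\mathcal X$ an inequality that is not tight at $v$. Test by linear programming whether all guessed inequalities can be tight at one point of $P$. If so, they define a nonempty face, whose vertices lie outside $\mathcal X$. Conversely, every vertex outside $\mathcal X$ provides such a guess. The procedure takes polynomial time and uses $O(|\mathcal X|\log L)$ nondeterministic bits, which places the problem in W[P] [9]. □

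## 5. Bounding both measures of degeneracy

*Proof of Proposition 1.5.* The vertices and bounded edges of $P$ form a connected graph. It therefore suffices to list the bounded edges at a given vertex $v$.

Let $n+\delta'$ inequalities be tight at $v$, where $\delta'\le\delta$. Their slacks identify the tangent cone at $v$ with a cone $\{s\ge0:Bs=0\}$, where $B$ has $\delta'$ rows. Each remaining inequality $i$ takes the form $c^is\le1$. An extreme ray gives a bounded edge exactly when some $c^i$ is positive on it. So we have to list the vertices of each polyhedron $Q=P(B,c^i)$, and each of these has at most $|\mathcal V(P)|$ vertices.

Call a vertex of $Q$ *short* if it has at most $\delta'$ positive entries. At least $n$ inequalities are tight along the corresponding edge of $P$, so the other end of that edge is degenerate. Hence $Q$ has at most $\kappa$ short vertices. Every other vertex of $Q$ is a nondegenerate basic solution, and its neighbors are found by single pivots.

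We process a face $F$ of $Q$ as follows, starting with $F=Q$. If $F$ is nonempty, find a vertex by linear programming and traverse the graph of $F$. If no short vertex is met, this lists all vertices of $F$. If a short vertex $z$ is met, record it, abandon the traversal, and process the faces $F\cap\{s_j=0\}$ for $j\in\operatorname{supp}z$.

Every other vertex of $F$ lies in one of these faces, because no vertex support contains another. Each of the faces has fewer short vertices than $F$. The number of faces processed is thus at most $1+\delta+\dots+\delta^\kappa\le(\delta+1)^\kappa$, and each takes time $\operatorname{poly}(L,|\mathcal V(P)|)$. □
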